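# Limits on Approximately Markov Types in Partially Observable Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov games of incomplete information (MGIIs) give each player a bounded type that suffices for predicting the types of the others. We ask whether a partially observable stochastic game can be brought close to this form by summarizing each player's history. Consider a persistent two-state hidden chain, observed by two players through informative, conditionally independent private signals, with all transition and signal probabilities positive. We show that types which are sufficient up to total variation error $\Delta$ determine, with probability $1-O(\Delta)$, each player's entire history of likelihood ratios after a bounded initial segment. The number of types must grow exponentially with time even if they are only required to preserve the equilibria of two-action stage games up to a small fixed error. These results extend to any number of states under rank conditions and a condition on belief hierarchies.

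## Introduction

A player in a partially observable stochastic game (POSG) accumulates an unbounded private history. Mac Dermed, Isbell, and Weiss (2011) avoid this growth with MGIIs, in which a Markov property makes old private signals useless for predicting the other players' current ones. They suggest that the property can be arranged by adding still-informative history to the type, and that MGIIs can approximate POSGs. When the hidden state mixes this looks plausible, since old observations say almost nothing about the present state. We ask how much the players can forget if the Markov property need only hold approximately.

Our answer is that they can forget almost nothing. This holds for every persistent two-state chain with positive probabilities and two informative, conditionally independent sensors, once signals with equal likelihood ratios are identified. It does not matter how fast the chain mixes or how weak the sensors are. Whatever one player remembers, the other must predict, and predicting it requires a slightly older memory. This observation easily rules out fixed windows. The work lies in ruling out arbitrary randomized summaries, and in showing that a small error at each step cannot accumulate until the regress stops. We prove that such errors correct themselves. Our results concern summaries that serve for all reward functions. They do not say that a particular game lacks a simple approximate equilibrium.

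## Background: Hidden States and Private Types

We first describe the part of a POSG that generates information, and then review earlier work on types and define belief hierarchies. The following sections introduce approximately Markov types, show how to recover histories from them, and treat two-state games.

### Partially Observable Stochastic Games

We call the two players Alice and Bob. An *environment* is a tuple $\langle S,T,O_1,O_2,q_1,q_2\rangle$.

- $S$ is a finite set of at least two states.
- $T$ is the transition matrix of the stationary hidden chain $S_1,S_2,\dots$
- $O_i$ is the finite set of signals of player $i$.
- $q_i(s,o)$ is the probability that player $i$ receives signal $o$ in state $s$.

All entries of $T,q_1,q_2$ are positive. At time $k$ Alice privately receives $X_k$ and Bob privately receives $Y_k$. Signals are independent given the states. If actions affect the dynamics, we consider the play in which one joint-action, such as listening, is repeated. The environment is *regular* if $T$ is invertible and each $q_i$ has rank $|S|$. Throughout, constants depend only on the environment unless stated otherwise.

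### Types and Beliefs

Conditions like the MGII property appear as sufficient private information (Tavafoghi, Ouyang, and Teneketzis 2022) and mutually sufficient information (Tang, Subramanian, and Teneketzis 2024). Sang and Maheshwari (2026) obtain approximate equilibria by assuming, among other things, that a player's recent window approximately determines their belief about the state and the other windows. Our results give environments in which no bounded summary satisfies such a condition. Positive results are available when the players' dynamics are decoupled (Jordan and Kamgarpour 2026). Kao and Subramanian (2022) use a different approximation condition for teams, which our results do not restrict.

The regress of forecasts about forecasts goes back at least to Townsend (1983). Gensbittel, Pęski, and Renault (2022) construct an infinite sequence of information structures that are uniformly far apart in their value-based distance. Bergemann, Morris, and Veiel (2024) show that finite structures are dense in a strategic topology. We know of no earlier lower bound for arbitrary approximately sufficient summaries of noisy observations of a mixing chain.

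### Belief Hierarchies

A *past* of player $i$ is an infinite word $\alpha=\alpha_0\alpha_1\cdots$ over $O_i$, newest signal first. Pasts form a compact space $\Omega_i$. We write $\alpha^-$ for $\alpha$ without its newest signal. We write $X^k$ for $X_k\cdots X_1$ padded with a fixed signal, and similarly $Y^k$.

Positivity gives three standard forgetting properties (Cappé, Moulines, and Rydén 2005), stated here for Alice.

- **(F1)** The law of $(S_k,Y^k)$ given $X_k\cdots X_1=\alpha_0\cdots\alpha_{k-1}$ converges weakly, uniformly in $\alpha$, to a law $\mu_\alpha$ on $S\times\Omega_2$. This law has full support and is continuous in $\alpha$.
- **(F2)** Let $w$ be the probability vector with $w(s)\propto\Pr[X_{k+1},\dots,X_t\mid S_{k+1}=s]$, evaluated at the observed signals. Its entries are bounded below. To any fixed accuracy it is determined by a bounded number of the earliest of these signals.
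- **(F3)** Given any history, every configuration of three consecutive states has probability bounded below.

For a continuous function $v$ on $\Omega_2$ define
$$(B_sv)(\alpha)=\int \mathbf 1\{s'=s\}\,v(\beta)\,\mu_\alpha(ds',d\beta).$$
Define Bob's operators in the same way. Let $\mathcal A_1,\mathcal A_2$ be the smallest uniformly closed algebras of continuous functions on $\Omega_1,\Omega_2$ that contain the constants and are mapped into each other by the operators $B_s$. These functions describe the hierarchies of beliefs about the current state (Mertens and Zamir 1985).

**Definition 1.** An environment is *revealing* if, for each player $i$, any two pasts with different newest signals are separated by some function in $\mathcal A_i$.

One sufficient condition is that, for each player and all signals $x\ne x'$,
$$\max_{s,s'}\frac{q_i(s,x)\,q_i(s',x')}{q_i(s',x)\,q_i(s,x')}>\max_{r,r',s,s'}\frac{T(r,s)\,T(r',s')}{T(r,s')\,T(r',s)}.\tag{1}$$
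Indeed, the posterior $(B_s1)(\alpha)$ is proportional to $q_i(s,\alpha_0)\rho(s)$, where $\rho$ is a mixture of rows of $T$. Equal posteriors with different newest signals would contradict (1). Condition (1) holds on a nonempty open set of environments for any number of states. For two persistent states we will not need it.

## Approximately Markov Types

Fix a time $t$, and let $X=(X_1,\dots,X_t)$ and $Y=(Y_1,\dots,Y_t)$. A *type assignment* gives Alice a finite-valued type $M$, computed from $X$ and private coins, and gives Bob a type $N$, computed likewise from $Y$. Types need not be updated recursively or contain the latest signal.

To view a POSG as an MGII, one makes the hidden state the signal of a dummy player. The purpose of the Markov property is then that Alice's belief about $(S_t,N)$ depends on her history only through $M$. We measure the failure of this in two ways.

**Definition 2.** Alice's *weak gap* and *strong gap* are
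$$\delta_1=\max_u\ \mathbb E\,\big|\mathbb E[u(S_t,N)\mid X]-\mathbb E[u(S_t,N)\mid M]\big|,$$
$$\Delta_1=\mathbb E\,\big\|\Pr[(S_t,N)\in\cdot\mid X]-\Pr[(S_t,N)\in\cdot\mid M]\big\|_{TV},$$
where $u$ ranges over functions with values in $[0,1]$. Bob's gaps are symmetric. We put $\delta=\delta_1+\delta_2$ and $\Delta=\Delta_1+\Delta_2$, so that $\delta\le\Delta$.

In any stage game with rewards in $[0,1]$, recalling the history gains at most $2\Delta$ over the best type-based reply to a type-based strategy. In the other direction, very small games already control the weak gap.

**Lemma 1.** *Consider all stage games with two actions per player and rewards in $[0,1]$ that depend only on $S_t$ and the actions. Suppose that in each of them, every Bayes–Nash equilibrium for players who know only their types is an ex ante $\varepsilon$-equilibrium for players who also know their histories. Then $\delta\le2|S|\sqrt{2\varepsilon}$.*

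*Proof.* Fix $u$, a state $s$ and $\theta\in[0,1]$. Give Bob a constant reward, and let him play action 1 with probability $u(s,N)$. Alice can take the sure reward $\theta$, or a bet that pays 1 if $S_t=s$ and Bob plays 1.

Put $p=\mathbb E[\mathbf 1\{S_t=s\}u(s,N)\mid X]$ and $\bar p=\mathbb E[p\mid M]$. The hypothesis gives $\mathbb E\max(p,\theta)-\mathbb E\max(\bar p,\theta)\le\varepsilon$. Integrating over $\theta$ yields $\mathbb E(p-\bar p)^2\le2\varepsilon$. Take square roots and sum over states and players. ∎

## Converting a Type into a History

In this section the environment is regular and revealing. A *decoder* is a function of a player's type. Let $\eta_k$ be the least error probability of a decoder for the player's own signal at time $k$, maximized over the two players. Put $\zeta_k=\max_{k<j\le t}\eta_j$, with $\zeta_t=0$. We state each lemma for Alice, and it holds equally for Bob.

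We show that decoding can always be extended one step into the past, at the cost of a constant factor in the error. We also show that this factor can be recovered, because Alice is very rarely able to suspect a rare mistake by Bob.

### Rare Events Are Rarely Suspected

The next lemma is a hypercontractive estimate in the tradition of Ahlswede and Gács (1976). It rests on an entropy factorization of the kind proved for nearest-neighbor spin systems by Caputo and Parisi (2021). We give a direct proof for our setting.

**Lemma 2.** *There is a constant $c>0$ such that, for every $t$, every event $B$ determined by $(Y,N)$, and every $p\in(0,1)$,*
$$\Pr\big[\Pr[B\mid X]>p\big]\le p^{-3}\Pr[B]^{1+c}.$$

*Proof.* The triples $Z_j=(S_j,X_j,Y_j)$ form a Markov chain with law $P$ and transition matrix $R$. Its initial and transition probabilities are at least some $\lambda>0$. Write $Z=(U,V)$, where $V=Y$ and $U$ consists of the states and $X$.

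Let $Q$ be any other law for $Z$. For a collection $W$ of coordinates, let $D(W)$ be the relative entropy of its law under $Q$ with respect to its law under $P$. Put $D(W\mid W')=D(W,W')-D(W')$. We claim that for some constant $c\in(0,1/2]$,
$$D(U\mid V)+D(V\mid U)\ge c\,D(Z).\tag{2}$$

*A sparse grid carries at most half the entropy.* Put $d_i=D(Z_i\mid Z_{<i})$ and $L=\lceil4\lambda^{-3}\rceil$. Put $f_j=D(Z_j\mid Z_{\le j-L})$, with no conditioning if $j\le L$. Switching from $P$ to $Q$ one time step at a time gives
$$Q(Z_j\mid Z_{\le j-L})-P(Z_j\mid Z_{\le j-L})=\sum_{i=\max(1,j-L+1)}^{j}\mathbb E_Q\Big[\big(Q(Z_i\mid Z_{<i})-P(Z_i\mid Z_{<i})\big)R^{j-i}\,\Big|\,Z_{\le j-L}\Big].$$
The matrix $R$ contracts zero-sum vectors in $\ell^1$ by the factor $1-\lambda$. Relative entropy with respect to a law with masses at least $\lambda$ is at most $\lambda^{-1}$ times the squared $\ell^1$ distance. The Cauchy–Schwarz and Pinsker inequalities therefore give
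$$f_j\le2\lambda^{-2}\sum_{i\le j}(1-\lambda)^{j-i}d_i,\qquad\text{and so}\qquad\sum_jf_j\le2\lambda^{-3}D(Z).$$
For a residue class $G$ modulo $L$, the chain rule, convexity and the Markov property of $P$ give $D(Z_G)\le\sum_{j\in G}f_j$. Some class thus has $D(Z_G)\le D(Z)/2$. Fix it.

*One block.* Given $Z_G$, the blocks before, between and after the grid times are independent under $P$. Each configuration of a block has probability at least $m=\lambda^L$. Let $P'$ be the law of one block and let $Q'$ be arbitrary. In this paragraph $D$ refers to $Q'$ and $P'$. Put
$$a=\|Q'-Q'_UP'_{V|U}\|_1,\qquad b=\|Q'-Q'_VP'_{U|V}\|_1.$$
Then
$$\|Q'_V-P'_V\|_1\le a+(1-m)\|Q'_U-P'_U\|_1,\qquad\|Q'_U-P'_U\|_1\le b+\|Q'_V-P'_V\|_1.$$
Hence $\|Q'_U-P'_U\|_1\le(a+b)/m$ and $\|Q'-P'\|_1\le2(a+b)/m$. Pinsker's inequality now gives
$$D(U,V)\le4(a+b)^2/m^3\le16m^{-3}\big(D(U\mid V)+D(V\mid U)\big).$$

*All blocks.* For independent blocks indexed by $l$, the chain rule and convexity give $D(V\mid U)\ge\sum_lD(V_l\mid U_l,Z_{<l})$, and symmetrically for $D(U\mid V)$. Applying the one-block bound conditionally on the earlier blocks and on $Z_G$ gives
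$$D(V\mid U,Z_G)+D(U\mid V,Z_G)\ge\tfrac{m^3}{16}D(Z\mid Z_G)\ge\tfrac{m^3}{32}D(Z).$$
Removing $Z_G$ from the conditioning only increases the left side, since $D(V\mid U,Z_G)=D(Z)-D(U,Z_G)$. This proves (2) with $c=m^3/32$.

Inequality (2) says that $D(U)+D(V)\le(2-c)D(Z)$. Let $A$ be determined by $X$ and let $B$ be determined by $Y$. Taking $Q=P(\cdot\mid A\cap B)$ gives
$$\Pr[A\cap B]\le(\Pr[A]\Pr[B])^{1/(2-c)}.$$
This extends to $B$ determined by $(Y,N)$, by integrating over the level sets of $\Pr[B\mid Y]$ and using Jensen's inequality. For $A=\{\Pr[B\mid X]>p\}$ the left side is at least $p\Pr[A]$. Rearranging proves the lemma. ∎

### Correcting Errors

**Lemma 3.** *There is a constant $\varepsilon_0\in(0,1)$ with the following property. Let $1<k<t$, and let $\Gamma$ be any decoder for $(Y_{k-1},Y_k,Y_{k+1})$. Then some function of $M$ equals $X_k$ whenever*
$$\|\Pr[\Gamma\in\cdot\mid X]-\Pr[\Gamma\in\cdot\mid M]\|_{TV}\le\varepsilon_0\quad\text{and}\quad\Pr[\Gamma\text{ errs}\mid X]\le2\varepsilon_0.\tag{3}$$
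*Consequently, for a constant $C_0$,*
$$\eta_k\le C_0\big(\delta+(\eta_{k-1}+\eta_k+\eta_{k+1})^{1+c}\big).\tag{4}$$

*Proof.* Distinct columns of $q_1$ are not proportional. Otherwise two pasts differing only in their newest signal would have the same $\mu_\alpha$, and the environment would not be revealing.

Given $X=x$, the posterior of $(S_{k-1},S_k,S_{k+1})$ has the form
$$\ell(s_-)\,T(s_-,s)\,q_1(s,x_k)\,T(s,s_+)\,\ell'(s_+).$$
Its ratios as $s$ varies depend only on $x_k$ and identify it. By (F3), histories with different $x_k$ give posteriors a fixed distance apart. The law $\nu_x$ of $(Y_{k-1},Y_k,Y_{k+1})$ given $x$ is an injective linear image of this posterior, because $q_2$ has rank $|S|$. So we can choose $\varepsilon_0$ such that $\|\nu_x-\nu_{x'}\|_{TV}\ge7\varepsilon_0$ whenever $x_k\ne x'_k$.

Let Alice choose $x^*$ with $\nu_{x^*}$ closest to $\Pr[\Gamma\in\cdot\mid M]$, and output $x^*_k$. Under (3) the law $\nu_X$ is within $3\varepsilon_0$ of that target. Hence $\|\nu_{x^*}-\nu_X\|_{TV}\le6\varepsilon_0$, and the output is correct.

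For (4), form $\Gamma$ from Bob's best decoders. By Markov's inequality, the first condition in (3) fails with probability at most $|O_2|^3\delta/\varepsilon_0$. Lemma 2 bounds the probability that the second fails. ∎

### Reaching One Step Further Back

**Lemma 4.** *There are constants $r_0,C_1\ge1$ such that $\eta_k\le C_1(\delta+\zeta_k)$ whenever $r_0\le k\le t$.*

*Proof.* Call a continuous function $v$ on $\Omega_1$ *tracked* if for every $\tau>0$ there are $r$ and $C$, depending on $v$ and $\tau$, with the following property. For all $r\le k\le t$ and all type assignments, some function of $M$ is within $\tau$ of $v(X^k)$ outside an event of probability at most $C(\delta+\zeta_k)$. Define tracking for Bob in the same way.

The tracked functions contain the constants and are closed under sums, products and uniform limits. We show that if $v$ is tracked by Bob then $B_sv$ is tracked by Alice. By linearity we may assume $0\le v\le1$.

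We use one observation. Suppose that $W$ takes values in $[0,1]$, and that a $[0,1]$-valued function $\hat W$ of $(S_t,N)$ is within $\tau$ of $W$ outside an event $F$. Then
$$|\mathbb E[W\mid X]-\mathbb E[\hat W\mid X]|\le\tau+\Pr[F\mid X].$$
By Markov's inequality and the definition of $\delta$,
$$\Pr\big[\,|\mathbb E[W\mid X]-\mathbb E[\hat W\mid M]|>3\tau\big]\le(\Pr[F]+\delta)/\tau.\tag{5}$$

Let $b^v$ be the row vector with entries $\mathbb E[\mathbf 1\{S_k=s\}v(Y^k)\mid X_1,\dots,X_k]$. By (F1) it is uniformly close to $\big((B_sv)(X^k)\big)_s$ for large $k$, so it is enough to estimate $b^v$. When $k=t$, apply (5) to $W=\mathbf 1\{S_t=s\}v(Y^t)$.

When $k<t$, let $\kappa^v$ be the row vector with entries $\mathbb E[\mathbf 1\{Y_{k+1}=y\}v(Y^k)\mid X]$. Bob tracks $v$, and he decodes $Y_{k+1}$ with error at most $\zeta_k$. By (5), Alice can estimate $\kappa^v$ and $\kappa^1$ to any fixed accuracy outside an event of probability $O(\delta+\zeta_k)$. By (F2) she can do the same for $w$, by decoding a bounded number of her own later signals.

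Bayes' rule gives
$$\kappa^v=\frac{b^v\,T\,\mathrm{diag}(w)\,q_2}{b^1Tw}.$$
Let $q_2^+$ be a right inverse of $q_2$, and put $\Lambda=q_2^+\mathrm{diag}(w)^{-1}T^{-1}$. The entries of $b^1$ sum to one, so
$$b^v=\frac{\kappa^v\Lambda}{\kappa^1\Lambda\mathbf 1},\qquad\kappa^1\Lambda\mathbf 1=\frac1{b^1Tw}\ge1.$$
Thus $b^v$ is a fixed continuous function of $(\kappa^v,\kappa^1,w)$ on a fixed compact set. Projecting Alice's estimates onto that set and using uniform continuity shows that $B_sv$ is tracked.

It follows that every function in $\mathcal A_1$ and $\mathcal A_2$ is tracked. Number the signals by integers. Since the environment is revealing, the Stone–Weierstrass theorem puts the function $\alpha\mapsto\alpha_0$ in $\mathcal A_i$. Tracking it with $\tau=1/3$ proves the lemma. ∎

### Recovering the History

**Theorem 1.** *For every regular, revealing environment there are constants $C$ and $r$ such that the following holds for every $t\ge r$, every type assignment and each player.*

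*(a) Each signal that the player received at times $r,\dots,t$ can be decoded from their type with error probability at most $C\delta$.*

*(b) The entire sequence of these signals can be decoded from their type with error probability at most $C\Delta$.*

*Proof.* In each part we may assume that the gap is below a fixed small constant, since otherwise we can enlarge $C$.

(a) Put $r=r_0+1$ and $K=\max(C_1,2C_0)$. We prove $\eta_k\le K\delta$ by downward induction on $k$. Lemma 4 gives this for $k=t$.

Suppose that $r\le k<t$ and $\zeta_k\le K\delta$. Applying Lemma 4 at $k$ and then at $k-1$ gives $\eta_{k-1}+\eta_k+\eta_{k+1}\le K'\delta$, where $K'$ depends only on $K$ and $C_1$. By (4),
$$\eta_k\le C_0\big(\delta+(K'\delta)^{1+c}\big)\le2C_0\delta$$
once $\delta$ is below a constant independent of $k$ and $t$.

(b) We use an infection construction of the kind found in Rubinstein (1989) and Kajii and Morris (1997), with Lemma 2 controlling its growth. Let $A_0$ be the event that the distance in the definition of $\Delta_1$ exceeds $\varepsilon_0$, and define $B_0$ likewise for Bob. Each has probability at most $\Delta/\varepsilon_0$. Put
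$$A_{n+1}=A_0\cup\{\Pr[B_n\mid X]>\varepsilon_0\},\qquad B_{n+1}=B_0\cup\{\Pr[A_n\mid Y]>\varepsilon_0\}.$$
For small $\Delta$ we have $\Delta/\varepsilon_0+\varepsilon_0^{-3}(2\Delta/\varepsilon_0)^{1+c}\le2\Delta/\varepsilon_0$. By Lemma 2 and induction, all these events have probability at most $2\Delta/\varepsilon_0$. They increase to limits $A$ and $B$. Outside $A$, the first condition in (3) holds for every $\Gamma$, and $\Pr[B\mid X]\le\varepsilon_0$.

Let $e_k$ be defined like $\eta_k$, but counting only Alice's errors outside $A$ and Bob's errors outside $B$. By (a), $e_k\le K\Delta$ for $k\ge r$.

For $r<k<t$, form $\Gamma$ from Bob's best decoders in this sense, and let $F$ be the event that $\Gamma$ errs outside $B$. Both conditions in (3) hold outside $A\cup\{\Pr[F\mid X]>\varepsilon_0\}$. Lemmas 2 and 3, applied to both players, therefore give
$$e_k\le\varepsilon_0^{-3}(e_{k-1}+e_k+e_{k+1})^{1+c}\le\tfrac14(e_{k-1}+e_k+e_{k+1})$$
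for small $\Delta$. Summing over $k$ gives $\sum_{r<k<t}e_k\le e_r+e_t$. The probability that a player makes any error at all is thus at most $2\Delta/\varepsilon_0+4K\Delta$. ∎

Both bounds are linear in the gap. They therefore remain true if types and decoders may use a public correlation device that is independent of the states and signals: condition on the device and average.

Let $H_1$ be the entropy rate of Alice's signals in bits, and let $H_b$ be the binary entropy function. Positivity gives $H_1>0$.

**Corollary 1.** *Consider a regular, revealing environment.*

*(a) If $t\ge r$ and $C\delta\le1/2$, the base-two logarithm of the number of Alice's types is at least*
$$(t-r+1)\big(H_1-H_b(C\delta)-C\delta\log_2|O_1|\big).$$

*(b) For fixed $0<\varepsilon<1/(2C)$, the fewest types Alice can have in an assignment with $\Delta\le\varepsilon$ is $2^{H_1t+o(t)}$.*

*Proof.* Part (a) is Fano's inequality applied to each signal. The lower bound in (b) follows from Theorem 1(b) and the Shannon–McMillan theorem. For the upper bound, let each player keep their history if it is typical and a single default symbol otherwise. The strong gap is then at most the sum of the two probabilities of an atypical history, which tends to zero. ∎

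By Lemma 1, the exponential bound in (a) applies to any types that preserve the equilibria of two-action stage games up to a sufficiently small constant error.

## Two-State Games

Let $S=\{+,-\}$. The chain is *persistent* if $T(+,+)>T(-,+)$, and a player is *informed* if the two rows of their sensor differ. A persistent chain with two informed players is regular.

Signals with the same likelihood ratio can be merged. The distinction between them acts as a private coin, so merging changes neither gap. Even after merging, different newest signals can lead to the same posterior on the state. We show that higher-order beliefs always separate them.

**Theorem 2.** *A two-state environment with a persistent chain and two informed players is revealing, provided that each player's signals have distinct likelihood ratios.*

*Proof.* Let $a(x)$ and $b(y)$ be the log-likelihood ratios of the signals. Each function takes both signs. One transition changes log-odds $\ell$ to
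$$\psi(\ell)=\log\frac{T(+,+)e^\ell+T(-,+)}{T(+,-)e^\ell+T(-,-)}.$$
Differentiating gives $\psi'(\ell)=\det T/(A\cosh(\ell-\ell_0)+B)$ for some $\ell_0$, with $A>0$ and $B>\det T>0$. Put $\varphi(z)=\psi(z+\ell_0)-\psi(\ell_0)$ and $h=\psi(\ell_0)-\ell_0$. Then $\varphi$ is an odd, strictly increasing contraction, and $\varphi'$ decreases strictly with $|z|$. We will use the following consequence.

**(P)** Among intervals of a given positive length, the increment of $\varphi$ is a strictly decreasing function of the distance of the midpoint from zero.

Let $\ell_0+G(\alpha,\beta)$ be the log-odds of the current state given both pasts. Then
$$G(\alpha,\beta)=h+a(\alpha_0)+b(\beta_0)+\varphi(G(\alpha^-,\beta^-)).\tag{6}$$
We also allow either past to be $\emptyset$, meaning that its signals are ignored and contribute zero to (6). The function $G$ is continuous and strictly increasing in each $a(\alpha_j)$ and each $b(\beta_j)$.

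Write $\alpha\sim\alpha'$ if $\mathcal A_1$ does not separate the two pasts, and similarly for Bob. Call a past *exposed* if it is equivalent only to itself.

*Step 1. If $\alpha\sim\alpha'$, then $G(\alpha,\beta)=G(\alpha',\beta)$ for $\beta=\emptyset$ and for every exposed $\beta$.*

For $\emptyset$, use $B_+1/B_-1$. For exposed $\beta$ and an open neighborhood of it, compactness gives finitely many $v_j\in\mathcal A_2$ that together separate $\beta$ from all points outside the neighborhood. For small $\tau>0$, the function
$$v=\max\Big(0,\ \tau-\sum_j(v_j-v_j(\beta))^2\Big)$$
lies in $\mathcal A_2$, is positive at $\beta$, and vanishes outside the neighborhood. The ratio $B_+v/B_-v$ agrees at $\alpha$ and $\alpha'$. At $\alpha$ it is a weighted average of $e^{\ell_0+G(\alpha,\beta')}$ over $\beta'$ in the neighborhood, and likewise at $\alpha'$. Shrinking the neighborhood proves the claim.

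In particular, each player's two *extreme* pasts are exposed. These repeat the signal of largest or of smallest likelihood ratio, and they uniquely maximize or minimize the player's posterior.

*Step 2. More exposed pasts.*

Interchanging the states negates $h,a,b$ and $G$, and does not affect which pasts are exposed. So in treating Alice we may assume $2h+\max a+\min a\ge0$. Call her signals with the largest and second largest values of $a$ by the names 1 and 2, and put $d=a(1)-a(2)$. Let $\beta^*$ be Bob's extreme past with positive $b$. Write
$$u(\gamma)=G(\gamma,\emptyset),\quad u^*(\gamma)=G(\gamma,\beta^*),\quad p=u(1^\infty),\quad p^*=u^*(1^\infty).$$

The number $p$ is the fixed point of $z\mapsto h+\max a+\varphi(z)$, and $-\min u$ is the fixed point of $z\mapsto-h-\min a+\varphi(z)$. Hence $p\ge|u(\gamma)|$ for all $\gamma$. The interval $[u(\gamma),p]$ thus has a nonnegative midpoint, and $[u^*(\gamma),p^*]$ has a strictly larger one.

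Let $I(\gamma)$ and $I^*(\gamma)$ be the increments of $\varphi$ over these two intervals. By (6),
$$p-u(\gamma)=a(1)-a(\gamma_0)+I(\gamma^-),\qquad p^*-u^*(\gamma)=a(1)-a(\gamma_0)+I^*(\gamma^-).\tag{7}$$
If the starred interval is no longer than the unstarred one for $\gamma^-$, then (P) gives $I^*(\gamma^-)\le I(\gamma^-)$. By (7), the starred interval is then no longer for $\gamma$ either. Starting from $1^\infty$, this proves the comparison of lengths for all words ending in $1^\infty$, and continuity gives it for all words. Applying (P) once more,
$$I^*(\gamma)<I(\gamma)\qquad\text{for all }\gamma\ne1^\infty.\tag{8}$$

We claim that each word $1^k21^\infty$ is determined by its values of $u$ and $u^*$. For $k=0$, both lengths in (7) equal $d$. Another word with these lengths would have to begin with 1 and have $I(\gamma^-)=I^*(\gamma^-)=d$, contradicting (8). For $k\ge1$ we have $p-u<d$, since $\varphi$ is a contraction. Any word with the same values must then begin with 1. Deleting this letter reduces the claim to $k-1$.

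By Step 1 these words are exposed. The same argument applies to Bob, possibly with the states interchanged, and we name his corresponding signals 1 and 2. From now on we keep one fixed labeling of the states.

Let Bob's *list* consist of $\emptyset$, his two extreme pasts, and his words $1^k21^\infty$. Write $\alpha\approx\alpha'$ if $G(\alpha,\beta)=G(\alpha',\beta)$ for every $\beta$ in this list, and define $\approx$ symmetrically for Bob. We have three facts.

- The relation $\sim$ implies $\approx$.
- Each of the words $1^\infty$ and $1^k21^\infty$ is alone in its $\approx$ class.
- Deleting a common first letter preserves $\approx$. This follows from (6), because every member of the list equals $\beta^-$ for some member $\beta$.

*Step 3. An identity.*

Put $g=b(1)-b(2)\ne0$. Suppose that $\alpha_0\ne\alpha'_0$, and that $G(\alpha,\beta)=G(\alpha',\beta)$ for both $\beta=11\xi$ and $\beta=12\xi$, where $\xi$ is some past. Put $z=G(\alpha^-,1\xi)$ and $z'=G(\alpha'^-,1\xi)$. By (6),
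$$\varphi(z)-\varphi(z')=\varphi(z-g)-\varphi(z'-g)=a(\alpha'_0)-a(\alpha_0)\ne0.$$
By (P) the two intervals have opposite midpoints, so
$$G(\alpha^-,1\xi)+G(\alpha'^-,1\xi)=g.\tag{9}$$
It follows that $\varphi(z)-\varphi(g-z)=a(\alpha'_0)-a(\alpha_0)$. The left side is strictly increasing in $z$, so $z$ lies in a fixed finite set.

Now take $\xi=1^\infty$ and exchange the players. We obtain a finite set $F$ such that
$$\beta\approx\beta'\ \text{ and }\ \beta_0\ne\beta'_0\quad\Longrightarrow\quad G(1^\infty,\beta^-)\in F.\tag{10}$$

*Step 4. Bob's past $\beta=121^n21^\infty$ is exposed for all but finitely many $n$.*

Suppose that $\beta'\approx\beta$ and $\beta'\ne\beta$, and delete their common initial letters. Every suffix of $\beta$ after its second letter is alone in its class, so at most one letter is deleted. By (10), either $G(1^\infty,21^n21^\infty)$ or $G(1^\infty,1^n21^\infty)$ lies in $F$.

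The second sequence is strictly monotone in $n$, since it is a nonconstant orbit of a strictly increasing contraction. The first is a strictly increasing function of the second. Each therefore meets $F$ only finitely often.

*Step 5. Separation.*

Choose $n$ as in Step 4, and suppose that $\alpha\sim\alpha'$ with $\alpha_0\ne\alpha'_0$. The pasts $11\xi$ and $12\xi$ are exposed both for $\xi=1^\infty$ and for $\xi=1^n21^\infty$. By Step 1, identity (9) holds for both choices of $\xi$. But passing from one choice to the other changes a single signal of Bob's, which moves both terms on the left of (9) strictly in the same direction. This is a contradiction. The argument for Bob is symmetric. ∎

With more than two players, we define each player's gaps using their belief about the state and all the other types.

**Corollary 2.** *Consider any number of players with positive, conditionally independent sensors of a positive two-state chain satisfying $T(+,+)\ge T(-,+)$.*

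*(a) If the rows of $T$ are equal, or at most one player is informed, then for every $\varepsilon>0$ a bounded number of types achieves $\Delta\le\varepsilon$ at all times.*

*(b) Otherwise there is $\delta_0>0$ such that every assignment with $\delta\le\delta_0$ at time $t$ gives each informed player $2^{\Omega(t)}$ types.*

*Proof.* If the rows of $T$ are equal, taking the current signal as the type gives gap zero. If at most one player is informed, that player keeps a sufficiently long window of recent signals and the others keep nothing. The gap is then small by (F1).

In case (b), pair each informed player with another informed player. Ignoring the remaining types does not increase the gaps of this pair. Merge signals with equal likelihood ratios, and apply Theorem 2 and Corollary 1. ∎

### Example: Multi-Agent Tiger

A tiger is equally likely to start behind either of two doors. Two players listen, and each independently hears it behind the correct door with probability $0.85$. Between rounds the tiger changes doors with probability $\theta<1$.

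If $\theta=0$, the two histories are independent given the tiger's position. Each player can round their posterior to a grid, and $O(1/\varepsilon)$ types give gap $\varepsilon$. If $\theta=1/2$, the latest growl is an exact type.

For every other $\theta$, Theorem 1 applies. For $0<\theta<1/2$ this follows from Theorem 2. For $\theta>1/2$, swap the names of the doors in alternate rounds. Even at $\theta=0.49$, where the tiger's position is almost independent from one round to the next, types with a small strong gap must usually record every growl after the first few. The constants depend on $\theta$ but not on how long the players have listened. A lone listener would need only a short window.

## Conclusion

We asked whether the Markov property of MGIIs can be approximately restored by summarizing private histories. In regular, revealing environments, the probability of forgetting anything after a bounded initial segment is at most a constant times the strong gap. These environments include every positive, persistent two-state chain with two informed, conditionally independent observers, once equivalent signals are merged. Mixing limits how long a signal says anything about the state, but it does not limit how long the signal is needed to predict another player's memory.

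Our constants come partly from compactness and are not explicit. We have not determined which larger environments are revealing beyond condition (1), nor treated asymmetric two-state chains that tend to alternate. Approximations that are tailored to one reward function, truncate a discounted horizon, or make old signals public fall outside our lower bounds.
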